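# The Regret of Learning Blackwell Optimality in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper sets up and solves a regret minimization problem for Blackwell optimality. A learner controls an unknown MDP for $T$ steps along a single trajectory. Its *Blackwell regret* is its largest discounted regret over the discount factors above the unknown Blackwell threshold. First, we show that this objective conflicts with the usual one. On every communicating kernel that depends on the actions, a worst-case gain regret $G$ forces a worst-case Blackwell regret of order at least $\min(T,T^2/G^2)$. Then, we determine the trade-off for MDPs with $n$ states, $m$ state-action pairs, constant optimal gain and a known bound $H$ on the bias span. For every $B$ between $(HmT^2)^{1/3}$ and $T/n$, a polynomial-time learner has Blackwell regret $\widetilde O(B)$ and gain regret $\widetilde O(T\sqrt{Hm/B})$. When $n$, $m$, $H$ and $T/(n^3Hm)$ exceed absolute constants, this trade-off is optimal up to logarithmic factors, and the minimax Blackwell regret is $\widetilde\Theta((Hm)^{1/3}T^{2/3})$.

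## 1 INTRODUCTION

A policy of a Markov decision process (MDP) is Blackwell optimal if it is discount optimal for all discount factors close enough to one (Blackwell, 1962). Such a policy maximizes the long run average reward, or gain, and among the ways of doing so it collects rewards as early as possible. The usual regret only sees the first property. A learner can have optimal regret and still spend most of its time on actions that no Blackwell optimal policy would play.

Boone and Gaujal (2023) showed that, on deterministic MDPs, Blackwell optimal policies can be identified with fixed confidence only under uniqueness assumptions that make Blackwell and bias optimality coincide. They noted that no regret framework exists for Blackwell optimality, and left the minimization of higher order regrets open.

The difficulty is that higher order criteria only break exact ties, and an exact tie cannot be observed. One may hope that ties can still be broken at no cost while the gain is being learned. We show that there is a cost, and we compute it.

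**Our contributions.** We define the Blackwell regret as the worst discounted regret among the discount factors above the Blackwell threshold. It is sublinear exactly when the learner plays Blackwell optimal actions all but a vanishing fraction of the time, and it controls the undiscounted regrets of all orders (Section 2). We prove three results, none of which assumes deterministic transitions or a unique optimal policy.

- On a communicating kernel, a Blackwell regret of order $\sqrt T$ is attainable, up to logarithms, if and only if the actions have no effect on the transitions. On every other communicating kernel, gain regret $\widetilde O(\sqrt T)$ implies Blackwell regret $\widetilde\Omega(T)$ in the worst case (Theorem 1).
- Over MDPs with $m$ pairs and bias span at most $H$, and for $T$ large, the worst-case gain regret $G_T$ and Blackwell regret $B_T$ of any learner satisfy $G_T^2B_T=\Omega(HmT^2)$ (Theorem 2).
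- Knowing $H$ and $T$, but not the rewards, the transitions or the threshold, a learner attains this curve up to logarithmic factors for Blackwell regrets between $(HmT^2)^{1/3}$ and $T/n$ (Theorem 3).

**Related Work.** The gain regret is well understood. After UCRL2 (Jaksch et al., 2010), the minimax rate $\sqrt{HmT}$ was reached by Zhang and Ji (2019), and tractably by Boone and Zhang (2024). For one fixed discount factor, regrets of order $\sqrt T$ were obtained by Liu and Su (2020) and He et al. (2021). Our regret at a given discount factor is that of Liu and Su, up to a bounded term.

The works closest to ours are Boone and Gaujal (2023) and its extension to stochastic transitions by Boone and Tuynman (2025). The latter recommend a Blackwell optimal policy with vanishing error probability, and characterize the MDPs on which one can stop. In both papers the learner is judged on its recommendation and is not charged for the actions it plays. Denis (2019) uses the name Blackwell regret for a quantity attached to a single policy. Blackwell thresholds of known models are studied by Grand-Clément and Petrik (2023) and Allamigeon et al. (2026).

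Tension between a dominant and a secondary objective is known in bandits (Tekin and Turğay, 2018; Hüyük and Tekin, 2021), and $T^{2/3}$ is the typical rate when information must be paid for (Bartók et al., 2014). In those problems, several objectives or a feedback structure are part of the input. Here there is a single, fully observed reward, and the dynamics alone create the conflict.

Our proofs borrow several tools. The lower bounds combine reward shaping (Ng et al., 1999) with the two-state construction of Jaksch et al. (2010). The algorithm uses discounted approximation with span truncation (Fruit et al., 2018; Wei et al., 2020; Hong et al., 2025), paired upper and lower values (Dann et al., 2019), the monotone bonus of Zhang et al. (2021), and total variance arguments in the manner of Azar et al. (2017).

## 2 BLACKWELL OPTIMALITY AND REGRET

Let $M=(\mathcal S,\mathcal A,P,q)$ be a finite MDP and $\mathcal Z$ its set of state-action pairs. Rewards lie in $[0,1]$ and have means $r(z)$. At time $t=1,\dots,T$, the learner is in state $X_t$ and plays $Z_t=(X_t,A_t)$. It then observes a reward $R_t\sim q(Z_t)$ and, independently, a state $X_{t+1}\sim P(Z_t)$. The initial state is arbitrary and there are no resets. For $V\in\mathbb R^{\mathcal S}$, we write $P(z)V$ and $\mathrm{Var}_z(V)$ for its mean and variance under $P(z)$, and $\mathrm{sp}(V):=\max V-\min V$.

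### 2.1 Blackwell optimality

Policies are stationary and deterministic. The $\beta$-discounted value of $\pi$ is $v^\pi_\beta$, and the optimal value is $v^*_\beta$.

**Definition 1.** A policy $\pi^*$ is *Blackwell optimal* if $v_\beta^{\pi^*}=v^*_\beta$ for all $\beta$ in some interval $[\beta',1)$. The least such $\beta'\in[0,1)$ is the *threshold* $\beta_\infty$, and $[\beta_\infty,1]$ is the *Blackwell window*.

Such policies exist. Their values are rational functions of $\beta$ that agree near $1$, so $\beta_\infty$ does not depend on the choice of $\pi^*$. We denote by $g^*$, $h^*=h^{(0)}$ and $h^{(k)}$ the gain, the bias and the higher order biases of $\pi^*$ (Puterman, 1994, Chapters 8 and 10).

For $H\ge1$, let $\mathcal M(n,m,H)$ be the class of MDPs with at most $n$ states and $m$ pairs such that $g^*$ is constant and $\mathrm{sp}(h^*)\le H$. Every weakly communicating MDP belongs to such a class. If the MDP is communicating, $\mathrm{sp}(h^*)$ is at most its diameter (Bartlett and Tewari, 2009). All MDPs below have constant optimal gain.

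### 2.2 The Blackwell regret

Set $w_\beta:=(1-\beta)v^*_\beta$ and $u_\beta:=\beta v^*_\beta$ for $\beta<1$, and $w_1:=g^*$, $u_1:=h^*$. The *gap* of $z=(x,a)$ at $\beta\in[0,1]$ is

$$\Delta_\beta(z):=w_\beta(x)-r(z)+u_\beta(x)-P(z)u_\beta\ \ge 0. \tag{1}$$

For $\beta<1$, it is the discounted value lost by playing $z$ once. For $\beta=1$, it is the Bellman gap.

**Definition 2.** The *$\beta$-regret* and the *Blackwell regret* of a learner are

$$\mathrm{Reg}_\beta(T):=\mathbb E\sum_{t=1}^T\Delta_\beta(Z_t),\qquad \mathrm{BReg}(T):=\sup_{\beta\in[\beta_\infty,1]}\mathrm{Reg}_\beta(T).$$

Summing (1) along the trajectory gives

$$\Big|\mathrm{Reg}_\beta(T)-\mathbb E\sum_{t=1}^T\big(w_\beta(X_t)-R_t\big)\Big|\le \mathrm{sp}(u_\beta). \tag{2}$$

Thus $\mathrm{Reg}_1$, which we call the *gain regret*, is within $H$ of the classical regret $Tg^*-\mathbb E\sum_tR_t$. The next result shows that $\mathrm{BReg}$ measures Blackwell optimality, and that the window cannot be enlarged in general.

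**Proposition 1.** *Let $M\in\mathcal M(n,m,H)$, and let $N^-_T$ count the plays of pairs that no Blackwell optimal policy uses.*

*(i) There is $c_M>0$ such that $c_M\,\mathbb E N_T^-\le\mathrm{BReg}(T)\le(1+2H)\,\mathbb EN^-_T$ for all learners.*

*(ii) If every policy induces an irreducible chain and $0\le\beta'<\beta_\infty$, then $\sup_{\beta\ge\beta'}\mathrm{Reg}_\beta(T)=\Omega(T)$, even for a controller that knows $M$.*

### 2.3 Undiscounted regrets of higher orders

With $\rho:=(1-\beta)/\beta$, the Laurent expansion of $v_\beta^{\pi^*}$ (Puterman, 1994, Section 8.2) gives, for small $\rho\ge0$,

$$\Delta_\beta=\sum_{k\ge0}\rho^k\Delta^{(k)},\qquad \Delta^{(0)}=\Delta_1,\qquad\Delta^{(k)}(z)=h^{(k-1)}(x)+h^{(k)}(x)-P(z)h^{(k)}. \tag{3}$$

This suggests the *regret of order $k$*, defined as $\mathrm{Reg}^{(k)}(T):=\mathbb E\sum_t\Delta^{(k)}(Z_t)$. Order $1$ is the one that separates bias optimal behavior from merely gain optimal behavior. Asking for all these regrets to be uniformly small is too much.

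**Proposition 2.** *There is a family of two-state deterministic MDPs with Bernoulli rewards on which every learner has $\sup_M\max\{\mathrm{Reg}^{(1)}(T),\mathrm{Reg}^{(2)}(T)\}\ge T/4-1$.*

However, once each order is measured at the time scale of the instance, the Blackwell regret controls them all. Let $\tau\ge(1-\beta_\infty)^{-1}$ be such that $\|h^{(k)}\|_\infty\le H\tau^k$ for all $k$. The second condition holds as soon as $\tau$ is at least the norm of the deviation matrix of $\pi^*$.

**Proposition 3.** *For $M\in\mathcal M(n,m,H)$, every learner and every $k\ge0$,*

$$|\mathrm{Reg}^{(k)}(T)|\le\big(4\tau\lceil\log_2(3HT)\rceil^2\big)^k\,\big(\mathrm{BReg}(T)+1\big).$$

## 3 THE PRICE OF BLACKWELL OPTIMALITY

Given a learner and a class of MDPs, let $G_T$ and $B_T$ be the suprema of $\mathrm{Reg}_1(T)$ and $\mathrm{BReg}(T)$ over the class. By definition, $B_T\ge G_T$.

### 3.1 A dichotomy between kernels

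A kernel is *uncontrolled* if $P(x,a)$ never depends on $a$. The MDP is then a contextual bandit with Markovian contexts.

**Theorem 1.** *Fix a communicating kernel $P$, known to the learner, and consider the class of MDPs with kernel $P$ and Bernoulli rewards.*

*(i) If $P$ is uncontrolled, then $\mathrm{BReg}=\mathrm{Reg}_1$, and some learner has $B_T=O(\sqrt{mT\log T})$.*

*(ii) Otherwise, there is $c_P>0$ such that, for $T$ large enough, every learner satisfies*
$$B_T\ge c_P\min\{T,\;T^2/G_T^2\}.$$
*In particular, $B_T=\Omega(T^{2/3})$.*

*Sketch of the proof.* Reward shaping produces an instance where all policies have the same gain, but some pair $z$ is not Blackwell optimal. Raising $r(z)$ by $\epsilon\approx G_T/T$ forces the learner to play $z$ a constant fraction of the time. Ruling out this alternative takes about $\epsilon^{-2}$ plays of $z$. In the first instance, each play is free for the gain regret and costs a constant in Blackwell regret. □

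The theorem applies to UCRL2 and to every other algorithm with gain regret $\widetilde O(\sqrt T)$. It can be summarized as follows.

> *As soon as actions affect transitions, optimal gain regret implies nearly linear Blackwell regret in the worst case.*

### 3.2 The minimax lower bound

**Theorem 2.** *There are absolute constants $c,C>0$ such that, if $n\ge3$, $m\ge32$, $H\ge8$ and $T\ge CHm$, every learner on $\mathcal M(n,m,H)$ satisfies*

$$G_T^2\,B_T\ \ge\ c\,HmT^2 .$$

**Remark 1.** The bound does not come from myopic discount factors or from very high orders. When $G_T\le T/24$, the proof exhibits one MDP on which $\mathrm{Reg}_\beta(T)=\Omega(HmT^2/G_T^2)$ for all $\beta\le1-2/H$. On that MDP, $\mathrm{Reg}^{(1)}(T)=\Omega(H^2mT^2/G_T^2)$. So the price is already paid for bias optimality.

## 4 THE WIDEST PLAUSIBLE WINDOW METHOD

The method, WPW for short, rests on three observations.

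1. Gaps are nonnegative, and $\pi^*$ makes them all vanish on the window. Keeping one weighted sum of gaps small therefore keeps each of them small.
2. By (1), this sum is the regret of an average reward problem with a state penalty built from the functions $w_\beta$. These functions are unknown, but they are only needed at the states that the learner visits. They can be learned from short excursions, called *probes*, started at random times.
3. The window is unknown too. The learner can aim at the widest window that the data do not refute, because that window contains the true one.

### 4.1 Parameters and estimates

The inputs are $n,m,H$, a horizon $T\ge2$, and a target $B$ with $(HmT^2)^{1/3}\le B\le T/n$. Set $G:=T\sqrt{Hm/B}$. Then

$$HmT^2=G^2B,\qquad nHm\le\sqrt{nHmT}\le G\le B\le T/n. \tag{4}$$

**The grid.** Let $d:=\lceil\log_2(6T)\rceil$ and $\theta_k:=\frac{G}{HT}\big(1+\frac1{8d^2}\big)^{k-1}$ for $k=1,\dots,K$, where $K$ is the last index with $\theta_K\le1$. Since $\theta_1\ge 1/T$, we have $K=O(\log^3T)$. For $k\ge1$, put

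$$\beta_k:=1-\theta_k,\quad L_k:=\frac1{\theta_k},\quad s_k:=\min(2H,L_k),\quad \lambda_k:=\frac GB,\quad p_k:=\frac{C_k}{KT(L_k+H)},$$

where $C_1:=B$ and $C_k:=G$ for $k\ge2$. The index $0$ stands for the gain, with $\beta_0:=1$, $\lambda_0:=1$ and $p_0:=1-\sum_{k\ge1}p_k\ge\frac12$.

**Epochs.** At the start of an epoch, the learner freezes the visit counts $N(z)$ and the empirical estimates $\hat r(z)$ and $\hat P(z)$. If $N(z)=0$, these are an arbitrary number in $[0,1]$ and an arbitrary distribution. The epoch ends once some pair $z$ has been played $\max(1,N(z))$ times within it, or at time $T$. Let $\iota:=\ln(3m(n+K+2)T^3)$ and $\alpha(z):=\iota/\max(1,N(z))$. Define

$$\overline r:=\min(1,\hat r+\sqrt\alpha),\qquad\underline r:=\max(0,\hat r-\sqrt\alpha),$$
$$b_s(z,V):=\max\Big\{3\sqrt{\alpha(z)\widehat{\mathrm{Var}}_z(V)},\ 9s\,\alpha(z)\Big\},$$

where $\widehat{\mathrm{Var}}_z$ is the variance under $\hat P(z)$.

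### 4.2 Upper and lower values

For $k\ge1$, let

$$\overline Q_k(z,V):=\overline r(z)+\beta_k\big(\hat P(z)V+b_{s_k}(z,V)\big),\qquad \underline Q_k(z,V):=\underline r(z)+\beta_k\big(\hat P(z)V-b_{s_k}(z,V)\big).$$

Two operators act on $\mathcal V_k:=\{V\in[0,L_k]^{\mathcal S}:\mathrm{sp}(V)\le s_k\}$:

$$\overline\Phi_kV:=\min(V',\min V'+s_k),\quad\text{where } V'(x):=\min\{L_k,\max_a\overline Q_k((x,a),V)\},$$
$$\underline\Phi_kV:=\max(V'',\max V''-s_k),\quad\text{where } V''(x):=\max\{0,\max_a\underline Q_k((x,a),V)\}.$$

Iterate $\overline\Phi_k$ from the constant $L_k$, and $\underline\Phi_k$ from $0$. In each case, stop at the first iterate that the operator moves by at most $1/T$ in sup norm. This defines $\overline V_k$ and $\underline V_k$. The *probe policy* $\pi_k$ is greedy for $\overline Q_k(\cdot,\overline V_k)$. The lower estimates of the functions $w_{\beta_k}$ are

$$\omega_k:=\theta_k\underline V_k\quad(k\ge1),\qquad\omega_0:=\max(0,\omega_1-\theta_1H).$$

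### 4.3 Plausible windows

For $0\le j\le K$, let $\Lambda_j:=\sum_{k=0}^j\lambda_k$ and $f_j:=\Lambda_j^{-1}\sum_{k=0}^j\lambda_k\omega_k$. Define

$$\Psi_jU(x):=\min\Big\{2H,\ \max_a\big[\overline r(x,a)-f_j(x)+\hat P(x,a)U+b_{2H}((x,a),U)\big]\Big\}. \tag{5}$$

Iterate $\Psi_j$ from the constant $2H$. If an iterate has a negative coordinate, reject $j$. Otherwise, stop at the first iterate $U$ with $U\le\Psi_jU+1/T$ and call $j$ *plausible*. The *main policy* $\pi_0$ attains the maximum in (5) for the largest plausible $j$ and its function $U$. If no index is plausible, $\pi_0$ is arbitrary.

**Algorithm 1** (WPW)

> **for** each epoch **do**
>
> 1. Freeze the estimates and compute $\pi_0,\pi_1,\dots,\pi_K$.
> 2. Until the epoch ends, draw $\kappa\in\{0,\dots,K\}$ with law $(p_k)$ and act as follows.
>    - If $\kappa=0$, play $\pi_0$ for one step.
>    - If $\kappa\ge1$, run a probe: play $\pi_\kappa$, and stop after each step with probability $\theta_\kappa/2$. The end of the epoch also stops the probe.

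### 4.4 Performances

From now on, $\lesssim$ hides an absolute constant times a fixed power of $\log T$.

**Theorem 3.** *Let $(HmT^2)^{1/3}\le B\le T/n$. WPW uses a number of arithmetic operations polynomial in $T$. On every $M\in\mathcal M(n,m,H)$, it satisfies*

$$\mathrm{BReg}(T)\lesssim B\qquad\text{and}\qquad\mathrm{Reg}_1(T)\lesssim T\sqrt{Hm/B}.$$

*Sketch of the proof.* The true window is plausible, so the chosen window contains it. On main steps, the weighted sum of gaps is then bounded by a standard learning error plus the errors $w_{\beta_k}-\omega_k$ at the visited states. Probes start from a random sample of those states, and a variance argument bounds $\overline V_k-\underline V_k$ at their starting points. This controls the regret at the grid points inside the window. On the window, $w_\beta$ is the normalized value of one policy, hence an analytic function of $\beta$. Polynomial approximation extends the bound from $O(\log^3T)$ points to the whole window. □

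Taking $B=(HmT^2)^{1/3}$, and using $B_T\ge G_T$ in Theorem 2, gives the minimax rate.

**Corollary 1.** *If $n\ge3$, $m\ge32$, $H\ge8$ and $T\ge\max(C,n^3)Hm$, the minimax Blackwell regret on $\mathcal M(n,m,H)$ is $\widetilde\Theta\big((Hm)^{1/3}T^{2/3}\big)$.*

By Proposition 3, the same learner has $|\mathrm{Reg}^{(k)}(T)|=\widetilde O(\tau^k(Hm)^{1/3}T^{2/3})$ for each fixed $k$, without knowing $\tau$. The exponent of $T$ does not grow with the order.

## 5 PERSPECTIVES

Three questions remain. First, Theorem 3 does not cover $T/n<B\le T$. In that range, running WPW with the target $T/n$ is within a factor $\sqrt n$ of the optimal gain regret, up to logarithms. Second, WPW needs a bound on the bias span, and the cost of adapting to the span is unknown. Third, our lower bounds use nearby instances with very different thresholds. We do not know whether the rate $\sqrt T$ returns when the learner is given some $\beta'\ge\beta_\infty$ and is only judged on $[\beta',1]$.

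## References

Allamigeon, X., Gaubert, S., Grand-Clément, J., and Katz, R. (2026). Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295.

Audibert, J.-Y., Munos, R., and Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410(19).

Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47.

Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. In *ICML*.

Bartlett, P. L. and Tewari, A. (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In *UAI*.

Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4).

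Blackwell, D. (1962). Discrete dynamic programming. *The Annals of Mathematical Statistics*, 33(2).

Boone, V. and Gaujal, B. (2023). Identification of Blackwell optimal policies for deterministic MDPs. In *AISTATS*.

Boone, V. and Tuynman, A. (2025). Towards Blackwell optimality: Bellman optimality is all you can get. arXiv:2510.13476.

Boone, V. and Zhang, Z. (2024). Achieving tractable minimax optimal regret in average reward MDPs. In *NeurIPS*.

Dann, C., Li, L., Wei, W., and Brunskill, E. (2019). Policy certificates: Towards accountable reinforcement learning. In *ICML*.

Denis, N. (2019). Issues concerning realizability of Blackwell optimal policies in reinforcement learning. arXiv:1905.08293.

Fruit, R., Pirotta, M., Lazaric, A., and Ortner, R. (2018). Efficient bias-span-constrained exploration-exploitation in reinforcement learning. In *ICML*.

Grand-Clément, J. and Petrik, M. (2023). Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. In *NeurIPS*.

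He, J., Zhou, D., and Gu, Q. (2021). Nearly minimax optimal reinforcement learning for discounted MDPs. In *NeurIPS*.

Hong, K., Chae, W., Zhang, Y., Lee, D., and Tewari, A. (2025). Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. In *AISTATS*.

Hüyük, A. and Tekin, C. (2021). Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 110.

Jaksch, T., Ortner, R., and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11.

Liu, S. and Su, H. (2020). Regret bounds for discounted MDPs. arXiv:2002.05138.

Ng, A. Y., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

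Tekin, C. and Turğay, E. (2018). Multi-objective contextual multi-armed bandit with a dominant objective. *IEEE Transactions on Signal Processing*, 66(14).

Wei, C.-Y., Jahromi, M. J., Luo, H., Sharma, H., and Jain, R. (2020). Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. In *ICML*.

Zhang, Z. and Ji, X. (2019). Regret minimization for reinforcement learning by evaluating the optimal bias function. In *NeurIPS*.

Zhang, Z., Ji, X., and Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In *COLT*.

## A APPENDIX: PROPERTIES OF THE BLACKWELL REGRET

We use Markov's inequality for polynomials twice. It states that if $p$ has degree at most $d$, then $\sup|p'|\le(2d^2/\ell)\sup|p|$ on any interval of length $\ell$.

**Lemma 1.** *For $M\in\mathcal M(n,m,H)$ and $\beta\in[0,1]$, we have $0\le w_\beta\le1$, $|w_\beta-g^*|\le(1-\beta)H$ and $\mathrm{sp}(u_\beta)\le2H$. For $\beta<1$, also $\mathrm{sp}(v^*_\beta)\le2H$.*

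*Proof.* This is standard; see Wei et al. (2020). The case $\beta=1$ and the first claim are clear. Let $h:=h^*-\min h^*$, which takes values in $[0,H]$ and satisfies $g^*+h=\max_a(r+Ph)$. Put $v:=g^*/(1-\beta)+h$.

Since $h\ge0$, the discounted Bellman operator maps $v$ below $v$. Since $h-H\le0$, it maps $v-H$ above $v-H$. Hence $v-H\le v^*_\beta\le v$, so $|v_\beta^*-g^*/(1-\beta)|\le H$. The remaining claims follow. □

### A.1 Proof of Proposition 1

For $\beta<1$, a policy is $\beta$-optimal if and only if all its pairs have zero gap. So a pair $z$ is used by a Blackwell optimal policy if and only if $\Delta_\beta(z)=0$ for all $\beta$ near $1$. On the window, $\Delta_\beta(z)$ is rational in $\beta$, and it is continuous at $1$ by (3). Therefore it vanishes on the whole window for such pairs, and has finitely many zeros there for the other pairs.

(i) Choose $\beta$ in the window outside these finitely many zeros. The smallest positive gap at $\beta$ can be taken as $c_M$. The upper bound follows from $\Delta_\beta\le1+2H$, a consequence of (1) and Lemma 1.

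(ii) No policy is optimal on all of $[\beta',1)$. So there is a state $x$ at which every action $a$ has a positive gap at some $\beta_a\in[\beta',1)$. Then $\sum_a\mathrm{Reg}_{\beta_a}(T)$ is at least a constant times the expected number of visits to $x$. The least long run frequency of $x$ over all controllers is attained by a policy, so it is positive. □

### A.2 Proof of Proposition 2

We use a variant of the introductory example of Boone and Tuynman (2025). The states are $1$ and $2$. The loop at $1$ has mean reward $\frac12$, and the loop at $2$ has mean reward $\frac12+\epsilon$ with $\epsilon\in[0,\frac12]$. The move $1\to2$ has reward $0$, and the move $2\to1$ has reward $1$. Let $N_x$ be the time spent in $x$. By (3),

$$\mathrm{Reg}^{(k)}(T)\ge\mathbb E\sum_th^{(k-1)}(X_t)-\mathrm{sp}(h^{(k)}).$$

If $\epsilon=0$, going to $1$ and staying there is optimal for every $\beta$. Then $h^{(k)}=(-1)^k(0,\frac12)$, so $\mathrm{Reg}^{(1)}(T)\ge\frac12\mathbb E_0N_2-1$.

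If $\epsilon>0$, the only gain optimal policy goes to $2$ and stays there. Then $h^{(k)}=(-1)^{k+1}(\frac12+\epsilon,0)$, so $\mathrm{Reg}^{(2)}(T)\ge\frac12\mathbb E_\epsilon N_1-1$.

As $\epsilon\to0$, $\mathbb E_\epsilon N_1$ tends to $T-\mathbb E_0N_2$. The sum of the two lower bounds thus tends to $T/2-2$. □

### A.3 Proof of Proposition 3

By (3), $|\mathrm{Reg}^{(k)}(T)|\le3HT\tau^k$. For $\rho\in[0,\frac1{2\tau}]$, the discount factor $\beta=1/(1+\rho)$ lies in the window. The series $\sum_k\rho^k\mathrm{Reg}^{(k)}(T)$ converges there, and it equals the rational function $\mathrm{Reg}_\beta(T)$ because the two agree near $0$.

Let $p$ be its truncation at degree $d':=\lceil\log_2(3HT)\rceil$. The remainder is at most $3HT\,2^{-d'}\le1$, so $|p|\le\mathrm{BReg}(T)+1$ on the interval. For $k\le d'$, apply Markov's inequality $k$ times and evaluate at $0$. For $k>d'$, use $3HT\tau^k\le(2\tau)^k$. □

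## B APPENDIX: LOWER BOUNDS

Suppose that $M_0$ and $M_1$ differ only at a pair $z$. Let $\chi$ bound the divergence $\mathrm{KL}(M_0\|M_1)$ of one observation at $z$, and let $N$ be the number of plays of $z$. The chain rule and Pinsker's inequality give

$$|\mathbb E_1N-\mathbb E_0N|\le T\sqrt{\chi\,\mathbb E_0N/2}. \tag{6}$$

For Bernoulli laws, we use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

### B.1 Proof of Theorem 1

(i) If $P$ is uncontrolled, then $\Delta_\beta(x,a)=\max_{a'}r(x,a')-r(x,a)$ for every $\beta$. The state sequence is independent of the rewards and unaffected by the actions. Run UCB1 (Auer et al., 2002) separately at each state, condition on the state sequence, and sum the regret bounds with the Cauchy–Schwarz inequality.

(ii) Choose $x,a,a',y$ with $P(y|x,a)\ne P(y|x,a')$, and let $\varphi:=\frac14\mathbf 1_y$. Define $M_0$ by the mean rewards

$$r_0(x',b):=\tfrac12+\varphi(x')-P(x',b)\varphi\in[\tfrac14,\tfrac34].$$

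Let $\pi^*$ be Blackwell optimal in $M_0$. For $b\in\{a,a'\}$, consider the rational function $\beta\mapsto v^{\pi^*}_\beta(x)-r_0(x,b)-\beta P(x,b)v^{\pi^*}_\beta$. The two functions differ at $\beta=0$, so one of them is not identically zero. Hence some pair $z$ has a gap $\eta>0$ at some point of the window. If $N$ counts the plays of $z$, then $B_T\ge\eta\,\mathbb E_0N$.

Playing uniformly at random induces an irreducible chain, under which $z$ has a stationary frequency $\mu>0$. Let $D$ be the diameter, and set $\epsilon:=2(G_T+D+1)/(\mu T)$. If $\epsilon>\frac18$, then $B_T\ge G_T\ge\mu T/32$ for large $T$, and we are done.

Otherwise, let $M_1$ be $M_0$ with $r(z)$ raised by $\epsilon$. We may take $\chi=10\epsilon^2$. The terms in $\varphi$ telescope, so the optimal gain of $M_1$ is at least $\frac12+\epsilon\mu$, and

$$\mathbb E_1\sum_tR_t\le\frac T2+\frac14+\epsilon\,\mathbb E_1N.$$

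By (2), $G_T\ge\epsilon(\mu T-\mathbb E_1N)-D-1$, which means $\mathbb E_1N\ge\mu T/2$. By (6), either $\mathbb E_0N\ge\mu T/4$, or

$$\mathbb E_0N\ge\frac{\mu^2}{80\epsilon^2}=\frac{\mu^4T^2}{320(G_T+D+1)^2}.$$

The right side is $\Omega(T^2/G_T^2)$ if $G_T\ge D+1$, and $\Omega(T)$ otherwise. This proves the inequality. The last claim follows from $B_T\ge G_T$. □

### B.2 Proof of Theorem 2

**The instances.** Let $\delta:=2/H\le\frac14$. The MDP $M_0$ has states $0,1,2$. An *up* action has reward $0$ and increases the state by one with probability $\delta$. A *down* action has reward $1$ and decreases the state by one with probability $\delta$. Otherwise the state does not change.

- State $0$ has an up action, and a loop with mean reward $\frac12$.
- State $1$ has a down action, and $m-4$ up actions $z_1,\dots,z_{m-4}$.
- State $2$ has a down action.

In $M_i$, the success probability of $z_i$ is raised to $\delta(1+\epsilon)$, where $\epsilon\in(0,1]$. All these MDPs have diameter at most $2/\delta=H$, so they belong to $\mathcal M(n,m,H)$. With $\varphi(x):=x/(2\delta)$ and $P_0$ the kernel of $M_0$, every pair $z=(x,a)$ satisfies

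$$r(z)=\tfrac12+\varphi(x)-P_0(z)\varphi. \tag{7}$$

**Gaps in $M_0$.** Let $\pi$ go down at $1$ and $2$ and loop at $0$. Set $\psi:=\sum_{t\ge0}\beta^tP_\pi^t\varphi\ge0$. By (7), $v_\beta^\pi=\frac1{2(1-\beta)}+\varphi-(1-\beta)P_\pi\psi$. Using $\psi=\varphi+\beta P_\pi\psi$, we get

$$v^\pi_\beta(x)-r(z)-\beta P_0(z)v^\pi_\beta=(1-\beta)\big(P_0(z)-P_0(x,\pi(x))\big)\psi .$$

Since $\psi(0)=0$, the right side is $(1-\beta)\delta\psi(1)$ for the up action at $0$, and $(1-\beta)\delta\psi(2)$ for each $z_i$. Both are nonnegative, so $\pi$ is optimal for every $\beta$ and $\beta_\infty=0$. Moreover $\psi(2)\ge\varphi(2)/(1-\beta+\beta\delta)$, whence

$$\Delta_\beta(z_i)\ge\frac{1-\beta}{1-\beta+\beta\delta}. \tag{8}$$

Let $N_i$ count the plays of $z_i$, and let $S:=\sum_i\mathbb E_0N_i\le T$. Taking $\beta=0$ in (8) gives $B_T\ge S$.

**Gain regret in $M_i$.** Alternating between states $1$ and $2$ through $z_i$ has gain $\frac{1+\epsilon}{2+\epsilon}\ge\frac12+\frac\epsilon6$. By (7), $\mathbb E_i\sum_tR_t\le\frac T2+\frac H2+\frac\epsilon2\mathbb E_iN_i$. So (2) yields

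$$G_T\ge\frac{\epsilon T}6-\frac\epsilon2\,\mathbb E_iN_i-2H.$$

**Conclusion.** Take $C\ge48$. If $G_T>T/24$, then $G_T^2B_T\ge G_T^3\ge HmT^2/24^3$. Otherwise, choose $\epsilon:=12(G_T+2H)/T\le1$. The last display gives $\mathbb E_iN_i\ge T/6$ for all $i$.

At least $m-16\ge m/2$ indices satisfy $\mathbb E_0N_i\le T/12$. For these indices, (6) with $\chi=2\delta\epsilon^2$ gives $\mathbb E_0N_i\ge H/(288\epsilon^2)$. Therefore, for an absolute constant $c_0>0$,

$$S\ge c_0\,\frac{HmT^2}{(G_T+2H)^2}.$$

Since $S\le T$, we have $(G_T+2H)^2\ge c_0HmT\ge16H^2$ when $C$ is large enough. Thus $G_T\ge2H$, and $G_T^2S\ge c_0HmT^2/4$. This proves the theorem.

For Remark 1, (8) gives $\mathrm{Reg}_\beta(T)\ge S/2$ when $\beta\le1-\delta$. Also, all gaps of $M_0$ vanish at $\beta=1$. Dividing them by $\rho$ and letting $\rho\to0$ gives $\Delta^{(1)}\ge0$ and $\Delta^{(1)}(z_i)\ge H/2$. Hence $\mathrm{Reg}^{(1)}(T)\ge HS/2$. □

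## C APPENDIX: ANALYSIS OF WPW

Fix $M\in\mathcal M(n,m,H)$. Let $j^*$ be the largest index with $\beta_{j^*}\ge\beta_\infty$, and let $U^*$ be the function $\Lambda_{j^*}^{-1}\sum_{k=0}^{j^*}\lambda_ku_{\beta_k}$, shifted to have minimum $0$. By Lemma 1, $U^*\in[0,2H]^{\mathcal S}$ and $v^*_{\beta_k}\in\mathcal V_k$ for $k\ge1$. Below, $c_1,c_2,\dots$ are absolute constants.

### C.1 Concentration

An epoch is *valid* if its frozen estimates satisfy, for every pair $z$ and with $\alpha=\alpha(z)$:

- **(E1)** $|\hat r(z)-r(z)|\le\sqrt\alpha$;
- **(E2)** $|\hat P(y|z)-P(y|z)|\le\sqrt{2P(y|z)\alpha}+\alpha$ for all $y$;
- **(E3)** $|(\hat P-P)(z)V|\le\sqrt{2\alpha\widehat{\mathrm{Var}}_z(V)}+3\alpha\,\mathrm{sp}(V)$ for $V\in\{U^*,v^*_{\beta_1},\dots,v^*_{\beta_K}\}$.

These conditions are trivial when $N(z)=0$. For a given pair and sample size, they fail with probability at most $3(n+K+2)e^{-\iota}$. This follows from Hoeffding's inequality, Bernstein's inequality, and the empirical Bernstein inequality of Audibert et al. (2009, Theorem 1), which gives (E3) for one fixed $V$ with probability at least $1-3e^{-\iota}$.

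By a union bound over pairs and sample sizes, all epochs are valid with probability at least $1-T^{-2}$. Gaps are at most $3H\le3T$, so invalid epochs add at most $3$ to any $\mathrm{Reg}_\beta(T)$. We only consider valid epochs from now on.

**Lemma 2.** *In a valid epoch, every $V$ with $\mathrm{sp}(V)\le s$ satisfies*

$$|(\hat P-P)(z)V|\le\sqrt{2n\alpha\mathrm{Var}_z(V)}+ns\alpha,\qquad b_s(z,V)\le c_1\Big(\sqrt{\alpha\mathrm{Var}_z(V)}+ns\alpha\Big).$$

*Proof.* Shift $V$ so that $P(z)V=0$, which makes $|V|\le s$. The first bound follows from (E2) and the Cauchy–Schwarz inequality. Also, (E2) implies $\hat P(y|z)\le2P(y|z)+2\alpha$. So $\widehat{\mathrm{Var}}_z(V)\le\hat P(z)V^2\le2\mathrm{Var}_z(V)+2ns^2\alpha$, which gives the second bound. □

### C.2 Planning

**Lemma 3.** *The iterations of Sections 4.2 and 4.3 stop after a number of steps polynomial in $T$. In a valid epoch, $\underline V_k\le v^*_{\beta_k}\le\overline V_k$ for all $k\ge1$, and $j^*$ is plausible. Moreover, with $D_k:=\overline V_k-\underline V_k$,*

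$$0\le w_{\beta_k}-\omega_k\le\theta_kD_k\quad(k\ge1),\qquad0\le g^*-\omega_0\le\theta_1D_1+2G/T. \tag{9}$$

*Proof.* We first check that $V\mapsto\hat P(z)V\pm b_s(z,V)$ is monotone on the convex set $\{\mathrm{sp}(V)\le s\}$. Write $\hat\sigma^2:=\widehat{\mathrm{Var}}_z(V)$. Where the first term of $b_s$ is strictly the larger one, $\hat\sigma>3s\sqrt\alpha$. The derivative in $V(y)$ is then

$$\hat P(y|z)\Big(1\pm3\sqrt\alpha\,\frac{V(y)-\hat P(z)V}{\hat\sigma}\Big)\ge0 .$$

Elsewhere $b_s$ is at its minimum, so its derivative along a segment is zero whenever it exists. The function is Lipschitz, so integrating along the segment from $V$ to $V'\ge V$ proves monotonicity.

Thus $\overline\Phi_k$ and $\underline\Phi_k$ are monotone self-maps of $\mathcal V_k$, and $\Psi_j$ is monotone on $[0,2H]^{\mathcal S}$. Each sequence of iterates is monotone, and each step before stopping moves a coordinate by more than $1/T$. Since $n,H,L_k\le T$, the first claim follows.

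In a valid epoch, $\underline r\le r\le\overline r$. Also, $b_s(z,V)$ is at least the average of its two terms, hence at least the right side of (E3) when $\mathrm{sp}(V)\le s$. It follows that $\underline\Phi_kv^*_{\beta_k}\le v^*_{\beta_k}\le\overline\Phi_kv^*_{\beta_k}$. By induction, the iterates stay on their side of $v^*_{\beta_k}$. Together with Lemma 1 and $\theta_1H=G/T$, this gives (9).

Finally, let $z=(x,\pi^*(x))$. Its gap vanishes at $\beta_k$ for all $k\le j^*$. Averaging (1), then using (9) and (E3), we obtain

$$U^*(x)=r(z)-\Lambda_{j^*}^{-1}\sum_{k=0}^{j^*}\lambda_kw_{\beta_k}(x)+P(z)U^*\le\overline r(z)-f_{j^*}(x)+\hat P(z)U^*+b_{2H}(z,U^*).$$

So $\Psi_{j^*}U^*\ge U^*$. All iterates of $\Psi_{j^*}$ therefore stay above $U^*\ge0$, and $j^*$ is plausible. □

### C.3 Sums along the trajectory

Every epoch but the last doubles some count or makes it positive. So the number of epochs is at most some deterministic $\nu\lesssim m$. At the $i$-th play of a pair, its frozen count satisfies $\max(1,N)\ge i/2$. Hence, with $\alpha_t:=\alpha(Z_t)$,

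$$\sum_{t=1}^T\alpha_t\lesssim m. \tag{10}$$

A step has *type* $\kappa$ if it is played with $\pi_\kappa$. A *segment* is a probe, or a maximal run of steps of type $0$ within an epoch. Counting valid epochs only, we use the following notation:

- $\mathsf E_\kappa[Y_t]$ is the expected sum of $Y_t$ over the steps of type $\kappa$;
- $T_\kappa:=\mathsf E_\kappa[1]$ is the expected number of these steps;
- $\sigma_\kappa$ is the expected number of segments of type $\kappa$.

The type of step $t$ and the validity of its epoch are determined before $X_{t+1}$ is drawn. So, if a function $F$ is fixed at the start of each epoch and $\mathrm{sp}(F)\le s$, telescoping on each segment gives

$$\big|\mathsf E_\kappa[P(Z_t)F-F(X_t)]\big|\le s\,\sigma_\kappa. \tag{11}$$

For $k\ge1$, we have $\sigma_k\le p_kT$ and $T_k\le2L_k\sigma_k$. In particular $H\sigma_k\le G/K$. For $k=1$, this uses $H/L_1=G/T$ and $B\le T$. Since $\sigma_0\le\nu+\sum_{k\ge1}\sigma_k$, (4) yields

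$$H\sigma_\kappa\lesssim G\qquad(0\le\kappa\le K). \tag{12}$$

**Lemma 4.** *Let $s\ge1$, and let $V$ be fixed at the start of each epoch with $\mathrm{sp}(V)\le s$. Suppose that, at every step of type $\kappa$ in a valid epoch, a number $y_t\ge0$ satisfies*

$$y_t+V(X_t)\le\overline r(Z_t)+P(Z_t)V+|(\hat P-P)(Z_t)V|+b_s(Z_t,V)+1/T .$$

*Then:*

*(a) $\mathsf E_\kappa[\mathrm{Var}_{Z_t}(V)]\lesssim sT_\kappa+s^2\sigma_\kappa+s^2nm$.*

*(b) If $s\le2H$, then $\mathsf E_\kappa[y_t-r(Z_t)]\lesssim G$.*

*Proof.* Shift $V$ into $[0,s]$, and abbreviate $P=P(Z_t)$ and $\mathrm{Var}=\mathrm{Var}_{Z_t}(V)$. By Lemma 2,

$$V(X_t)-PV\le2+c_2\big(\sqrt{n\alpha_t\mathrm{Var}}+ns\alpha_t\big).$$

Therefore

$$\begin{aligned}\mathrm{Var}&=PV^2-V(X_t)^2+\big(V(X_t)-PV\big)\big(V(X_t)+PV\big)\\&\le PV^2-V(X_t)^2+4s+\tfrac12\mathrm{Var}+c_3s^2n\alpha_t .\end{aligned}$$

Summing with (10), and with (11) applied to $V^2$, proves (a).

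For (b), note that $1/T\le\sqrt{\alpha_t}$. By (E1) and Lemma 2,

$$y_t-r(Z_t)\le PV-V(X_t)+c_4\big(\sqrt{\alpha_t}+\sqrt{n\alpha_t\mathrm{Var}}+ns\alpha_t\big).$$

By (10), (11), (a) and the Cauchy–Schwarz inequality, the expected sum is

$$\lesssim s\sigma_\kappa+\sqrt{nm(sT+s^2\sigma_\kappa+s^2nm)}+nms\ \lesssim\ s\sigma_\kappa+\sqrt{nmsT}+nms.$$

By (4) and (12), this is $\lesssim G$. □

The stopping rules of Section 4 give the hypothesis of Lemma 4 in two cases.

- **Main steps.** Take $\kappa=0$, $V=U$, $s=2H$ and $y_t=f_j(X_t)$, where $j$ is the largest plausible index.
- **Probes.** Take $\kappa=k\ge1$, $V=\overline V_k$, $s=s_k$ and $y_t=\theta_kP(Z_t)\overline V_k$.

### C.4 Accuracy of the probes

**Lemma 5.** *For every $k\ge1$, $\mathsf E_0[\theta_kD_k(X_t)]\lesssim GB/C_k$.*

*Proof.* Drop the index $k$ from $\beta,\theta,L,s,D,\overline V,\underline V$, and set $\widetilde T:=Lp_kT$. Then $T_k\le2\widetilde T$ and $s\sigma_k\le\widetilde T$. In a valid epoch, $0\le D\le L$ and $\mathrm{sp}(D)\le2s$.

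*Step 1: a one-step inequality.* At a step of type $k$, the stopping rules give

$$\overline V(X_t)\le\overline Q_k(Z_t,\overline V)+1/T,\qquad \underline V(X_t)\ge\underline Q_k(Z_t,\underline V)-1/T.$$

Subtract these inequalities and apply Lemma 2. Since $\sqrt{\mathrm{Var}_z(\underline V)}\le\sqrt{\mathrm{Var}_z(\overline V)}+\sqrt{\mathrm{Var}_z(D)}$, we get

$$D(X_t)\le\beta P(Z_t)D+e_t, \tag{13}$$

where

$$e_t:=c_5\Big(\sqrt{\alpha_t\big(1+\mathrm{Var}_{Z_t}(\overline V)\big)}+\sqrt{n\alpha_t\mathrm{Var}_{Z_t}(D)}+ns\alpha_t\Big).$$

Let $E:=\mathsf E_k[e_t]$.

*Step 2: summing over probes.* Let $I$ and $J$ be the expected sums of $D$ over the initial and the final states of the probes of type $k$. The final state of a probe is the state reached after its last step, and $D$ is that of the probe's epoch. Let $Y:=\mathsf E_k[P(Z_t)D]$. Summing (13) gives $I-J\le E-\theta Y$.

A probe ends either through its independent coin, with probability $\theta/2$ per step, or together with an epoch. Thus $J\le\theta Y/2+L\nu$. Combining the two inequalities,

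$$I+J\le E+2L\nu. \tag{14}$$

*Step 3: the variance of $D$.* Let $D':=D-\min D\in[0,2s]$. By (13), $D'(X_t)-P(Z_t)D'\le e_t$. As in Lemma 4,

$$\mathrm{Var}_{Z_t}(D)\le P(Z_t)D'^2-D'(X_t)^2+4se_t .$$

Telescope on each probe and use $0\le D'^2\le2sD$. With (14), this gives

$$\mathsf E_k[\mathrm{Var}_{Z_t}(D)]\le2sJ+4sE\lesssim s(E+mL).$$

*Step 4: solving for $E$.* Lemma 4(a) gives $\mathsf E_k[1+\mathrm{Var}_{Z_t}(\overline V)]\lesssim s\widetilde T+s^2nm$. By (10) and the Cauchy–Schwarz inequality,

$$E\lesssim\sqrt{ms\widetilde T}+nms+\sqrt{nms(E+mL)} .$$

Since $E$ is finite, it follows that $E\lesssim\sqrt{ms\widetilde T}+nms+mL$. By (14), $I$ obeys the same bound.

*Step 5: from probes to main steps.* Each draw of $\kappa$ starts a probe of type $k$ with probability $p_k$, independently of the past. So $I/p_k$ is the expected sum of $D(X_t)$ over the times of the draws in valid epochs. Every main step is such a time, hence $\mathsf E_0[\theta D(X_t)]\le TI/\widetilde T$.

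From the definition of $p_k$ and from $L,H\le HT/G$,

$$\frac s{\widetilde T}=\frac{Ks(L+H)}{C_kL}\le\frac{3KH}{C_k},\qquad\frac L{\widetilde T}=\frac{K(L+H)}{C_k}\le\frac{2KHT}{GC_k}.$$

Therefore, using $HmT^2=G^2B$,

$$\mathsf E_0[\theta D(X_t)]\lesssim T\sqrt{\frac{Hm}{C_k}}+\frac{nHmT}{C_k}+\frac{HmT^2}{GC_k}=G\sqrt{\frac B{C_k}}+\frac{nG}T\cdot\frac{GB}{C_k}+\frac{GB}{C_k}.$$

We conclude with $C_k\le B$ and $nG\le T$. □

### C.5 Proof of Theorem 3

The bound on the running time follows from Lemma 3. We bound the regret on main steps, then on probes, and finally between grid points.

**Main steps.** Let $j$ be the largest plausible index of the current epoch. By Lemma 3, $j\ge j^*$. Define

$$\ell_t:=\Lambda_j^{-1}\sum_{k=0}^j\lambda_k\Delta_{\beta_k}(Z_t),\qquad F:=\Lambda_j^{-1}\sum_{k=0}^j\lambda_ku_{\beta_k}.$$

By (1), (9) and $\Lambda_j\ge1$,

$$\ell_t\le\big(f_j(X_t)-r(Z_t)\big)+\big(F(X_t)-P(Z_t)F\big)+\sum_{k=0}^K\lambda_k(w_{\beta_k}-\omega_k)(X_t).$$

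Apply $\mathsf E_0$. The first term contributes $\lesssim G$ by Lemma 4(b). The second contributes $\lesssim G$ by (11) and (12). In the last sum, we use (9) and Lemma 5. The index $0$ contributes $\lesssim G$ because $C_1=B$. Each index $k\ge1$ contributes $\lesssim(G/B)\cdot GB/C_k\le G$. Since $K\lesssim1$, we obtain $\mathsf E_0[\ell_t]\lesssim G$.

All gaps are nonnegative and $\Lambda_j\le K+1$. So $\lambda_k\Delta_{\beta_k}(Z_t)\le(K+1)\ell_t$ for every $k\le j^*$, and

$$\mathsf E_0[\Delta_1(Z_t)]\lesssim G,\qquad\mathsf E_0[\Delta_{\beta_k}(Z_t)]\lesssim B\quad(k\le j^*).$$

**Probes.** For any $\beta\in[0,1]$ and $k\ge1$, (1), (11) and Lemma 1 give

$$\mathsf E_k[\Delta_\beta(Z_t)]\le T_k+2H\sigma_k\le2(L_k+H)p_kT=2C_k/K .$$

The probes of types $k\ge2$ thus cost at most $2G$ in total, and those of type $1$ cost at most $2B$.

For type $1$ and $\beta=1$, a better bound holds. By Lemmas 1 and 3, $y_t=\theta_1P(Z_t)\overline V_1\ge g^*-G/T$. So (1), (11), (12) and Lemma 4(b) give

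$$\mathsf E_1[\Delta_1(Z_t)]\le\mathsf E_1[y_t-r(Z_t)]+G+H\sigma_1\lesssim G.$$

Adding main steps and probes, we have shown that

$$\mathrm{Reg}_1(T)\lesssim G,\qquad\mathrm{Reg}_{\beta_k}(T)\lesssim B\quad(k\le j^*). \tag{15}$$

**From the grid to the window.** For $\zeta\in[0,1-\beta_\infty]$, let

$$\Gamma(\zeta):=\mathbb E\sum_{t=1}^T\big(w_{1-\zeta}(X_t)-R_t\big).$$

By (2), $\Gamma(\zeta)$ is within $2H\le2G$ of $\mathrm{Reg}_{1-\zeta}(T)$. It remains to show that $\Gamma(\theta)\lesssim B$ for every $\theta\in(0,1-\beta_\infty]$.

If $\theta\le2\theta_1$, Lemma 1 and (15) give $\Gamma(\theta)\le\Gamma(0)+2\theta_1HT\lesssim G$.

Suppose now that $\theta>2\theta_1$. On $[\theta/2,\theta]$, we have

$$w_{1-\zeta}=\zeta\sum_{t\ge0}(1-\zeta)^tP^t_{\pi^*}r_{\pi^*}.$$

On the complex disc $|\zeta-3\theta/4|\le\theta/2$, we have $|1-\zeta|\le1-\theta/4$ and $|\zeta|\le5\theta/4$. The series is therefore analytic on this disc and bounded by $5$, so it extends $\Gamma$ with $|\Gamma|\le6T$. Let $p$ be the Taylor polynomial of degree $d$ of $\Gamma$ at $3\theta/4$. By Cauchy's estimates, $|\Gamma-p|\le6T\,2^{-d}\le1$ on $[\theta/2,\theta]$.

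On this interval, Markov's inequality gives $\sup|p'|\le(4d^2/\theta)\sup|p|$. Every point of the interval is within $\theta/(8d^2)$ of a grid point $\theta_k$ that also lies in the interval. Such a point has $\beta_k\ge\beta_\infty$, so $k\le j^*$. Hence

$$\sup|p|\le\max_{1\le k\le j^*}|\Gamma(\theta_k)|+1+\tfrac12\sup|p|.$$

It follows that $\Gamma(\theta)\le2\max_{1\le k\le j^*}|\Gamma(\theta_k)|+3$, which is $\lesssim B$ by (15). This completes the proof. □
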